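\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}_{\mathrm{in}}}
\newcommand{\Cw}{C_{\mathrm w}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Fourth-Root Rate for Random Feature Control Policies Is Sharp\\
for Heavy-Tailed Weights or Logarithmic Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Filipovi\'c and Gonon proved that a random feature policy of width $N$, fitted to $n$ paths by exact empirical minimization, has objective gap $O(N^{-1/2}+\sqrt{N(1+\log N)/n})$. This is $O((\log n/n)^{1/4})$ at the balanced width. The output weights are norm-bounded, so supervised learning suggests that the growth in $N$ is an artifact of the proof. We construct control problems on which it is real. The hidden weights are Student-$t$ with $\nu$ degrees of freedom. The horizon is fixed if $1<\nu<2$ and of order $\log n$ if $\nu\ge2$, and the constant in the upper bound is then fixed or polylogarithmic, respectively. For every small $\delta>0$, in dimension $O(1/\delta)$, the worst-case gap is at least of order $\min\{1,N^{-1/2-\delta}+\sqrt{N(1+\log N)/n}\}$. For $1<\nu<2$ the rate $(\log n/n)^{1/4}$ at the balanced width is therefore exact, including the logarithm. For $\nu>2$ and each large $n$, there is one problem on which, with probability at least $0.9$, the gap is at least $n^{-1/4-\delta}$ simultaneously for all widths, all radii and all weight decays, the last two being common to the output coordinates. The loss is due to the estimator. After two convex constraints are added, one of them on the feedback gain, empirical minimization attains $n^{-1/2}$ up to logarithms on the same problems.
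\end{abstract}

\section{Introduction}

A feedback policy is often learned by drawing a sample of noise paths and minimizing the average loss of the trajectories that the policy generates on them. If the policy is a random feature neural network (RFNN), only its output layer is optimized. He, Filipovi\'c and Gonon \cite{HFG} analyzed this method with $N$ features, $n$ paths and output weights in a Euclidean ball of radius $O(N^{-1/2})$. They showed that an exact empirical minimizer $\widehat H$ and a regular benchmark policy $H^\star$ satisfy
\begin{equation}\label{eq:HFG}
\E\bigl[J(\widehat H)-J(H^\star)\bigr]\le C\left(\frac1{\sqrt N}+\sqrt{\frac{N(1+\log N)}{n}}\right),
\end{equation}
where $J$ is the control objective and $C$ does not depend on $N$, $n$ or the law of the noise. The choice $N\asymp\sqrt{n/\log n}$ gives the rate $(\log n/n)^{1/4}$.

There is good reason to doubt the second term. It comes from counting parameters, whereas in supervised learning with bounded features the same normalization gives a statistical error $O(n^{-1/2})$ at every width \cite{BM,RR}. One would expect that no trade-off in $N$ exists and that the true rate is $n^{-1/2}$.

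In this paper we show that feedback can defeat the norm bound. A norm bound restricts the amplitude of the patterns that a network can fit, and hardly restricts their number. With $N$ random features one can store order $N\log N$ bits at a polynomially small amplitude, at almost no cost in norm. If the action is fed back as the next state, the same network can multiply the stored signal by a gain $\Gamma>1$ at each date until it is of order one. Hidden weights of infinite variance supply a gain polynomial in $n$, and a fixed number of dates is then enough. Otherwise a constant gain and $O(\log n)$ dates are enough.

We turn this observation into lower bounds that hold for \emph{every} empirical minimizer. Our problems have linear dynamics and two action coordinates, and they satisfy all the assumptions of \cite{HFG}. The benchmark is optimal and its closed loop is nonexpansive, so the constant in \eqref{eq:HFG} is polynomial in the horizon. The hidden weights are Student-$t$ with $\nu>1$ degrees of freedom. The horizon is fixed for $\nu<2$. It is of order $\log n$ for $\nu\ge2$, which includes the value $\nu=5$ used in the experiments of \cite{HFG}. For each $\delta\in(0,1/4]$, in dimension $O(1/\delta)$, Theorem~\ref{thm:curve} gives the worst-case lower bound
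\begin{equation}\label{eq:intro}
J(\widehat H)-J(H^\star)\ge c\min\left\{1,\ \frac1{N^{1/2+\delta}}+\sqrt{\frac{N(1+\log N)}{n}}\right\}
\end{equation}
for all $N$ and all large $n$. For $\nu<2$ this matches \eqref{eq:HFG} up to a constant when $\sqrt{n/\log n}\le N\le n/\log n$.

We next ask whether tuning helps. For each large $n$, Theorem~\ref{thm:tuning} gives one problem on which all widths have gap at least $n^{-1/4-\delta}$ at once. If $\nu>2$, this also holds for every radius and every weight decay common to the two coordinates, even if they are chosen by an oracle. The reason is that a penalty strong enough to stop the amplification also prevents the benchmark from being fitted. For $\nu<2$, Theorem~\ref{thm:single} gives a single problem, independent of $n$, on which no width beats $n^{-1/4-\delta}$ for infinitely many $n$.

Finally, we show how much is gained by changing the estimator. We add two convex constraints, one of which requires the policy to have no larger a Lipschitz constant than the benchmark. Under the general assumptions of \cite{HFG}, the gap is then $O(N^{-1/2}+n^{-1/2}\log^{3/2}n)$, with a constant that involves the stability of the benchmark only (Theorem~\ref{thm:gain}). On our problems this gives $n^{-1/2}$ up to logarithms.

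The lower bounds are worst-case statements about exact minimizers. They do not describe gradient-based training or the particular numerical examples of \cite{HFG}. We also do not claim that $\delta$ can be removed from the approximation term in a fixed dimension.

\section{Related Work}

\paragraph{Policy optimization on fixed paths}
Ng and Jordan \cite{NJ} proved uniform convergence for policy search on a fixed set of scenarios, under Lipschitz and pseudo-dimension conditions. They also showed that uniform convergence can fail for an irregular simulator. Reppen and Soner \cite{RS} showed that empirical minimizers become anticipative in sample as the policy class becomes dense. Our simulator is linear and our policy class may be norm-bounded, and we bound the out-of-sample gap at each finite width. Minimax lower bounds for policy regret, in a setting based on estimating the optimal action-value function, are given in \cite{WBG}. We know of no earlier lower bound for the estimator of \cite{HFG}.

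\paragraph{Capacity of recurrent and deep networks}
Storing many bits in one real number and extracting them later is a classical way to prove superlinear lower bounds on the VC dimension \cite{BMM,KS}. The order $W\log W$ for $W$ weights at fixed depth goes back to Maass \cite{Maass}. Sample complexity lower bounds for recurrent networks appear in \cite{FA}. We borrow the storage idea from this literature. Those constructions are free to choose all the weights. Here the hidden layer is random and the output layer is norm-bounded. Norm-based upper bounds for deep networks are independent of the width, but contain the product of the layer norms \cite{GRS}. In our examples the corresponding product is polynomially large over the class, although it equals one at the benchmark.

\paragraph{Lower bounds for approximation and empirical minimization}
Lower bounds for approximation from a fixed basis were given by Barron \cite{Barron}. Our target combines the sign-counting method of Maiorov and Ratsaby \cite{MR} with the Salem--Zygmund estimate for random trigonometric polynomials \cite{Kahane}. The latter keeps it in the Fourier class of Gonon \cite{Gonon}. Lower bounds for empirical minimization in static problems are studied in \cite{BL,KR,LM}. As in \cite{LM}, we slightly perturb a problem that has many minimizers, in our case by a small proportional cost.

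\paragraph{Stability constraints}
In imitation learning, Tu, Robey, Zhang and Matni \cite{TRZM} imposed a stability constraint on the learned policy and showed that errors can be exponential in the horizon without it. Simchowitz, Pfrommer and Jadbabaie \cite{SPJ} proved exponential compounding of errors even for stable experts. In those works the training loss does not see the closed loop of the learned policy. Here it does, and instability is a means of lowering the training loss. The constraint in Theorem~\ref{thm:gain} is in the spirit of \cite{TRZM}, and its analysis uses Maurey's sampling argument as in \cite{Barron}.

\section{Basic Setup}

\subsection{Finite Horizon Stochastic Control Problem}

We use the framework of \cite{HFG}. The state $X_t=(Y_t,Z_t)\in\mathcal X$ has an exogenous and a controlled part. Actions lie in a box $\Ac\subseteq[-\bar a,\bar a]^r$, and a policy is a measurable map $H:\Xc\to\Ac$ on $\Xc=\mathcal X\times\{1,\dots,T\}\subseteq\R^m$. Starting from a fixed $X_1$, and with i.i.d.\ innovations $\eta_t$,
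\[
Y_{t+1}=\Phi_t(Y_t,\eta_t),\qquad Z_{t+1}=\Psi_t(Y_t,Z_t,\alpha_t,\eta_t),\qquad\alpha_t=H(X_t,t),\qquad 1\le t\le T.
\]
The objective is $J(H)=\inf_{\beta\in\mathcal B}\E[\mathcal L(\beta,X^H,\alpha^H)]$. Replacing the expectation by an average over $n$ independent innovation paths gives $\widehat J_n(H)$.

\subsection{Random Feature Neural Network Policies}

Let $(A_l,b_l)_{l\ge1}$ be i.i.d.\ in $\R^m\times\R$ and independent of the paths. Put $\phi_l(x)=\sigma(A_l^\top x+b_l)$ with $\sigma(z)=\max\{z,0\}$. An RFNN policy of width $N$ is $H=\clip(g)$, where $\clip$ is the projection onto $\Ac$ and the readout is
\[
g_j=b_j^{\rm out}+\sum_{l=1}^Nw_{l,j}\phi_l,\qquad j=1,\dots,r.
\]
No proof uses the joint law of the features of different coordinates, so the results also hold if each coordinate has its own sequence of features.

Write $W_j=(w_{l,j})_{l\le N}$ for the $j$th row and $\|\cdot\|$ for the Euclidean norm, and fix $B_{\rm out}>0$. For $R\in[0,\infty]$ and $\lambda\ge0$, an \emph{$(N,R,\lambda)$-minimizer} is a policy of width $N$ whose parameters minimize
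\begin{equation}\label{eq:erm}
\widehat J_n(H)+\lambda N\sum_{j=1}^r\|W_j\|^2
\qquad\text{subject to}\qquad
\max_jN\|W_j\|^2\le R^2,\quad\|b^{\rm out}\|\le B_{\rm out}.
\end{equation}
Probabilities refer to the features and the paths together.

\subsection{Assumptions}

The hypotheses of \cite{HFG} can be grouped as follows.

\begin{assumption}\label{ass:control}
We have $\Xc\subseteq[-M,M]^m$ and
\[
\|\Psi_t(y,z,a,\eta)-\Psi_t(y,z',a',\eta)\|_1\le L_X\|z-z'\|_1+L_A\|a-a'\|_1 .
\]
The set $\mathcal B\subset\R$ is nonempty and compact. The loss is bounded by $U$ in absolute value and is $K_\ell$-Lipschitz in $(\beta,X,\alpha)$ for the $\ell^1$ norm.
\end{assumption}

\begin{assumption}\label{ass:fourier}
The variables $A_1$ and $b_1$ are independent and integrable, with positive densities $\pi_A$ and $\pi_b$, and $\bar F(s)=2\int_{-s}^0\pi_b(u)^{-1}du$ is finite for all $s$. The benchmark extends to $[-M,M]^m$ as $H_j^\star(x)=\int e^{ix\cdot\xi}G_j(\xi)\,d\xi$, with $\int\max(1,\|\xi\|^2)|G_j|\,d\xi<\infty$. Writing $\bar G_j(\xi)=|G_j(\xi)|+|G_j(-\xi)|$, the following constants are finite:
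\begin{align*}
I_j^{\rm int}&=\max(16,M^2)\int\Bigl[\bar F(M\|\xi\|_1)\|\xi\|_1^2+\bigl(\bar F(1)-\bar F(-1)\bigr)\max(1,\|\xi\|^2)\Bigr]\frac{\bar G_j(\xi)^2}{\pi_A(\xi)}\,d\xi,\\
C_{{\rm w},j}&=\sup_{u,\xi}\bigl(\mathbf 1_{[-M\|\xi\|_1,0]}(u)+4\,\mathbf 1_{[-1,1]}(u)\bigr)\frac{\bar G_j(\xi)}{\pi_b(u)\pi_A(\xi)}.
\end{align*}
\end{assumption}

Let $\mathcal H_N$ be the class of policies with $N\|W_j\|^2\le C_{{\rm w},j}^2$ for each $j$ and $\|b^{\rm out}\|\le B_{\rm out}$. Under these assumptions, \eqref{eq:HFG} holds for any measurable minimizer of $\widehat J_n$ over $\mathcal H_N$ \cite[Corollary~4.13]{HFG}.

We use two further known results, both only for Theorem~\ref{thm:gain}. First, suppose that $H$ is $L$-Lipschitz in the state at every date, for the $\ell^1$ norms, and let $H'$ be any policy. By \cite[Corollary~4.8]{HFG}, on every path and for every $\beta$,
\begin{equation}\label{eq:stab}
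|\mathcal L(\beta,X^H,\alpha^H)-\mathcal L(\beta,X^{H'},\alpha^{H'})|\le K_T(L)\sup_{x\in\Xc}\|H(x)-H'(x)\|_1,
\end{equation}
where $K_T(L)=K_\ell[T+L_A(1+L)\sum_{s=0}^{T-1}(T-s)(L_X+L_AL)^s]$. Second, \cite[Theorem~1 and its proof]{Gonon} provides functions $\mathsf w_j$ with $|\mathsf w_j|\le C_{{\rm w},j}$ such that
\begin{equation}\label{eq:rep}
H_j^\star=\E[\mathsf w_j(A_1,b_1)\phi_1]\ \text{ on }[-M,M]^m,\qquad\E[\mathsf w_j(A_1,b_1)^2\|A_1\|^2]\le I_j^{\rm int},
\end{equation}
and such that $g_j^N=N^{-1}\sum_{l\le N}\mathsf w_j(A_l,b_l)\phi_l$ satisfies
\begin{equation}\label{eq:gonon}
\E\sup_{[-M,M]^m}|g_j^N-H_j^\star|\le4(M\sqrt m+1)\sqrt{I_j^{\rm int}/N}.
\end{equation}

\section{Theory}

\subsection{A family of control problems}\label{sec:family}

In Sections~\ref{sec:family}--\ref{sec:gap}, the hidden weights have the multivariate law $t_\nu(0,I_m)$ with $\nu>1$, and the hidden biases are Student-$t$ with two degrees of freedom. Fix $\delta\in(0,1/4]$, and let $d$ be the smallest integer with
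\[
\vartheta:=2(\nu+6)/d<\delta.
\]
The state is $(Y_t,Z_t)\in\R^d\times\R$, so $m=d+2$, and $\Ac=[-1,1]^2$. Unless stated otherwise, $c$, $C$ and the meaning of ``large'' depend only on $\nu$ and $\delta$.

We first define a target function. For $k\ge1$ put
\[
Q_k=2^{kd},\qquad h_k=4^{-k},\qquad a_k=Q_k^{-1/2-\vartheta}=Q_k^{-1/2}h_k^{\nu+6},\qquad N_k=\lfloor Q_k/100\rfloor-1,
\]
and let $\mathcal Y_k$ consist of the centers of the $Q_k$ cubes of side $h_k$ that tile $[2^{-k},2^{1-k}]^d$. For an integer $Q_0$, put $h_0=1/Q_0$, $a_0=h_0/8$ and $\mathcal Y_0=\{-(i-\frac12)h_0e_1:1\le i\le Q_0\}$. Fix $\chi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\chi\le1$, $\chi(0)=1$ and $|\chi'|\le4$, and let $\psi(y)=\prod_{i}\chi(y_i)$. The target and the benchmark are
\begin{equation}\label{eq:target}
f(y)=\sum_{k\ge0}a_k\sum_{y'\in\mathcal Y_k}s(y')\,\psi\Bigl(\frac{y-y'}{h_k}\Bigr),
\qquad H_1^\star(y,z,t)=H_2^\star(y,z,t)=f(y)\chi(z)\chi(t-2).
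\end{equation}
The signs $s(y')\in\{-1,1\}$ alternate along $\mathcal Y_0$. The other signs and $Q_0$ are chosen in Appendix~\ref{app:signs}. They are deterministic and do not depend on $n$, $N$ or $T$. The bumps have disjoint supports, so $f=a_ks$ on $\mathcal Y_k$.

The horizon is $T=2S+4$, and we single out the date $\tau=S+4$, where
\begin{equation}\label{eq:horizon}
S=\lceil96/(2-\nu)\rceil\quad\text{if }\nu<2,\qquad S=\lceil3\log_2n\rceil\quad\text{if }\nu\ge2.
\end{equation}
An innovation has four independent components, $y\in[-1,1]^d$, $u\in[3,4]$, $v\in[2\tau,2\tau+1]$ and a fair sign $\varsigma$. Each is used at one date only, so we omit their time indices. The dynamics are $X_1=0$, $X_2=(y,0)$, $X_3=(0,u)$ and
\begin{equation}\label{eq:dyn}
Z_{t+1}=\alpha_{t,2}+v\,\mathbf 1_{\{t+1=\tau\}},\qquad Y_{t+1}=\varsigma e_1\mathbf 1_{\{t=T\}},\qquad3\le t\le T,
\end{equation}
on $\mathcal X=[-1,1]^d\times[-1,2\tau+2]$. Apart from one shock, the controlled state in \eqref{eq:dyn} is the previous action, like the holding in a hedging problem. There is no auxiliary variable, and for a $1$-Lipschitz function $\gamma:\R\to[0,1]$ the loss is
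\begin{equation}\label{eq:loss}
\mathcal L(X,\alpha)=|\alpha_{2,1}-f(Y_2)|+\bigl(\gamma(Z_3)|\alpha_{T,2}|-Y_{T+1,1}\,\alpha_{T,2}\bigr).
\end{equation}
The first coordinate has to track $f$. The second places a bet on a fair coin and pays a proportional cost. The bet depends only on $(u,v)$ and $H_2$, so
\[
J=J^1+J^2,\qquad J^1(H)=\E|H_1(y,0,2)-f(y)|,\qquad J^2(H)=\E[\gamma(u)|\alpha_{T,2}|].
\]
Both terms are nonnegative and vanish at $H^\star$. Hence $H^\star$ is optimal, and the objective gap of $H$ is $J(H)$. An \emph{instance} is a choice of $\gamma$ and of the laws of $y$, $u$ and $v$.

\begin{proposition}\label{prop:admissible}
Every instance satisfies Assumptions~\ref{ass:control} and~\ref{ass:fourier} with $M=T+6$, $L_X=0$, $L_A=1$, $K_\ell=2$ and $U=4$. The benchmark is $1$-Lipschitz in the state, and $K_T(1)=2T(T+2)$. If $G_1=G_2$ is the Fourier density of the benchmark in \eqref{eq:target}, then $I_j^{\rm int}\le CT^6$, and the common value $\Cw$ of $C_{{\rm w},1}$ and $C_{{\rm w},2}$ satisfies $0<\Cw\le CT^3$. Moreover $\Cw\to\infty$ as $T\to\infty$, and this is so for any other choice of the Fourier representation.
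\end{proposition}

The estimator of \cite{HFG} is thus an $(N,\Cw,0)$-minimizer. In the proof of \eqref{eq:HFG}, the first term has the coefficient $4rK_T(1)(M\sqrt m+1)\max_j(I_j^{\rm int})^{1/2}$. In the second term, $M$, $\Cw$ and the stability constant of the class enter only through a logarithm. Therefore \eqref{eq:HFG} holds on all instances with a constant $O(T^6)$. This is $O(1)$ for $\nu<2$ and $O(\log^6n)$ for $\nu\ge2$.

\subsection{Approximation error}

A narrow network cannot follow the signs of the target, whatever its output weights are.

\begin{proposition}\label{prop:narrow}
Let $k\ge1$. With probability at least $0.99$, every RFNN policy of width $N\le N_k$ satisfies
\[
\frac1{Q_k}\sum_{y\in\mathcal Y_k}|H_1(y,0,2)-f(y)|\ge\frac{a_k}4.
\]
\end{proposition}

A wide network cannot follow them either if it is strongly regularized. Let $P_k$ be the equal mixture of the uniform laws on $\mathcal Y_0$ and $\mathcal Y_k$. Let $R_0$ be the constant of Proposition~\ref{prop:memory} below, which for $\nu\ge2$ depends only on $\nu$.

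\begin{proposition}\label{prop:ridge}
Let $\nu>2$. There is a constant $C_1$ with the following property. If $k$ is large, $Q_k\le n^{3/4}$ and $y\sim P_k$, then with probability at least $0.95$ the following hold for all $N\ge1$.
\begin{itemize}
\item[(a)] Every policy of width $N$ with $N\|W_1\|^2\le R_0^2$ has $J^1\ge a_0/(4Q_0)$.
\item[(b)] Every $(N,R,\lambda)$-minimizer with $R>0$ and $\lambda\ge C_1/(Q_ka_k)$ has $J^1\ge a_k/16$.
\end{itemize}
\end{proposition}

\subsection{Statistical error}

The next proposition is the main construction. It shows that a norm-bounded policy of width at least $N_\circ$ can prescribe its final bet in order $N_\circ\log N_\circ$ scenarios.

\begin{proposition}\label{prop:memory}
If $\nu<2$, let $R_0>0$ be arbitrary. If $\nu\ge2$, let $R_0$ be a sufficiently large constant depending only on $\nu$. For every closed interval $\mathcal I\subseteq[3,4]$ of positive length there is $c_{\mathcal I}\in(0,1]$ such that the following holds for $n$ large, depending also on $\mathcal I$ and $R_0$. Take integers
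\[
n^{1/3}\le N_\circ\le n,\qquad1\le q\le\tfrac12\log_2N_\circ,\qquad K=\lfloor c_{\mathcal I}N_\circ\rfloor.
\]
Let $u_1,\dots,u_K$ be the midpoints of the $K$ equal cells of $\mathcal I$, and put $v_j=2\tau+(j-1)/q+1/(2q2^q)$ for $1\le j\le q$.

With probability at least $0.98$, there is a set $\mathcal G\subseteq\{1,\dots,K\}$, omitting at most $K/400$ indices, with this property. For every $N\ge N_\circ$ and every $x\in\{0,1\}^{K\times q}$ whose rows outside $\mathcal G$ vanish, there is a readout $g_2$ of width $N$, with $b_2^{\rm out}=0$ and $N\|W_2\|^2\le R_0^2$, under which
\[
\alpha_{T,2}=x_{ij}\quad\text{if }(u,v)=(u_i,v_j),\qquad\alpha_{T,2}=0\quad\text{if }u\notin\mathcal I\text{ and }v=v_j.
\]
\end{proposition}

Such a policy can bet exactly in the scenarios where the coin was favorable in the sample. Every minimizer must do about as well in sample. It must therefore place large bets, and out of sample it pays their cost.

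\begin{proposition}\label{prop:overfit}
In the setting of Proposition~\ref{prop:memory}, put $D=Kq$ and $\varepsilon=\sqrt{D/n}$. Fix $\varpi\in(0,1]$ and, if $\varpi<1$, a finitely supported law $\rho$ on $[3,4]\setminus\mathcal I$. Consider any instance with
\[
u\sim\varpi\,\mathrm{Unif}\{u_1,\dots,u_K\}+(1-\varpi)\rho,\qquad v\sim\mathrm{Unif}\{v_1,\dots,v_q\},\qquad\gamma=\varepsilon/20\ \text{ on }\mathcal I.
\]
Suppose that $D\le\varpi n/2$ and that $n$ is large, depending also on $\mathcal I$, $R_0$, $\varpi$ and $\rho$. Then, with probability at least $0.97$, every $(N,R,\lambda)$-minimizer with $N\ge N_\circ$, $R\ge R_0$ and $\lambda\le\varpi\varepsilon/(200R_0^2)$ satisfies
\[
J^2\ge\varpi\varepsilon/128000.
\]
\end{proposition}

\subsection{Lower bounds for the objective gap}\label{sec:gap}

We now combine the two errors. The horizon is always \eqref{eq:horizon}, so it is fixed for $\nu<2$ and of order $\log n$ for $\nu\ge2$. The first result follows the curve \eqref{eq:HFG} over all widths.

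\begin{theorem}\label{thm:curve}
Let $\nu>1$ and $\delta\in(0,1/4]$. For every large $n$ and every $N\ge1$ there is an instance on which, with probability at least $0.9$, every $(N,\Cw,0)$-minimizer $\widehat H$ satisfies
\[
J(\widehat H)-J(H^\star)\ge c\min\left\{1,\ N^{-1/2-\delta}+\sqrt{\frac{N(1+\log N)}{n}}\right\}.
\]
\end{theorem}

For $1<\nu<2$, large $n$ and $N\ge\sqrt{n/\log n}$, this theorem, \eqref{eq:HFG} and the boundedness of the loss give
\[
\sup_{\text{instances}}\E\bigl[J(\widehat H)-J(H^\star)\bigr]\asymp\min\Bigl\{1,\sqrt{N\log N/n}\Bigr\}.
\]
At the width recommended in \cite{HFG}, the worst-case rate is thus exactly $(\log n/n)^{1/4}$.

The instance in Theorem~\ref{thm:curve} depends on $N$, which leaves open whether the hyperparameters could be adapted to the instance. The next result excludes this. Its event is the same for all hyperparameters, so it covers cross-validation and any other rule for selecting them.

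\begin{theorem}\label{thm:tuning}
Let $\nu>1$ and $\delta\in(0,1/4]$. For every large $n$ there is an instance on which, with probability at least $0.9$,
\begin{equation}\label{eq:quarter}
J(\widehat H)-J(H^\star)\ge n^{-1/4-\delta}
\end{equation}
holds simultaneously for all $N\ge1$ and all $(N,\Cw,0)$-minimizers $\widehat H$. If $\nu>2$, it holds on the same event for all $(N,R,\lambda)$-minimizers with $N\ge1$, $R\in[0,\infty]$ and $\lambda\ge0$.
\end{theorem}

At a fixed horizon, the exponent cannot be improved even if the constant may depend on the instance.

\begin{theorem}\label{thm:single}
Let $1<\nu<2$ and $\delta\in(0,1/4]$. There is one instance such that, for infinitely many $n$, with probability at least $0.9$, \eqref{eq:quarter} holds simultaneously for all $N\ge1$ and all $(N,\Cw,0)$-minimizers.
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:tuning} the radius and the weight decay are common to the two rows, as in \eqref{eq:erm}. We make no claim about tuning them separately for each row.
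\end{remark}

\subsection{Gain-constrained policies}

We return to a general problem and a general feature law. Let $L_\star>0$ be a Lipschitz constant in the state for the extension of $H^\star$ to $[-M,M]^m$, and put $V=\max\{1,\max_j(I_j^{\rm int})^{1/2}\}$. Let $\mathcal H_N^{\rm gain}$ consist of the policies in $\mathcal H_N$ whose readout satisfies
\begin{equation}\label{eq:gainclass}
g\text{ is $L_\star$-Lipschitz in the state on }[-M,M]^m,\qquad\max_j\sum_{l=1}^N|w_{l,j}|\,\|A_l\|\le V.
\end{equation}
Both constraints are convex in the output weights. We do not address the computational cost of enforcing the first one.

\begin{theorem}\label{thm:gain}
Under Assumptions~\ref{ass:control} and~\ref{ass:fourier}, every measurable minimizer $\widehat H$ of $\widehat J_n$ over $\mathcal H_N^{\rm gain}$ satisfies
\[
\E\bigl[J(\widehat H)-J(H^\star)\bigr]\le C\,rm^{3/2}\,\mathsf K\left(\frac{1+V/L_\star}{\sqrt N}+\frac{(1+\log n)^{3/2}}{\sqrt n}\right),
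\]
where $C$ is universal and $\mathsf K=r(\bar a+VM\sqrt m)K_T(L_\star)+K_\ell\operatorname{diam}\mathcal B+U$.
\end{theorem}

On the instances of Section~\ref{sec:family} we have $L_\star=1$, and $V$ and $\mathsf K$ are polynomial in $T$. With $N\ge n$ the expected gap is therefore $n^{-1/2}$ up to a power of $\log n$, on the same instances on which \eqref{eq:quarter} holds. No method has a better exponent under the general assumptions, as the standard example of betting on a coin with bias $\pm n^{-1/2}$ shows.

\begin{remark}
For $\nu>2$ the horizon in Theorems~\ref{thm:curve} and~\ref{thm:tuning} has to grow with $n$. Indeed, if $\E\|A_1\|^2<\infty$ and $T$ is fixed, the Cauchy--Schwarz inequality bounds the Lipschitz constant and the sum in \eqref{eq:gainclass} over all of $\mathcal H_N$, in probability and uniformly in $N$. The entropy estimate of Appendix~\ref{app:gain} then applies to $\mathcal H_N$ itself, with the stability constant of the class in place of $K_T(L_\star)$. That constant may be exponential in $T$. Theorem~\ref{thm:tuning} shows that a constant polynomial in $T$ is incompatible with any dimension-free exponent above $1/4$, even for a nonexpansive benchmark.
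\end{remark}

\appendix
\section{Proofs}

\subsection{Choice of the target}\label{app:signs}

Write $\varphi_l(y)=\phi_l(y,0,2)$ and $\Lambda_l=(d+4)\|A_l\|(\|A_l\|+|b_l|)$. If $\nu\le2$, take $Q_0=1$. If $\nu>2$, then $\E\Lambda_1^p<\infty$ for some $p\in(1,2)$. By the strong law of large numbers there is a constant $\Lambda\ge\E\Lambda_1$ such that
\begin{equation}\label{eq:Lambda}
\sup_{N\ge1}\frac1N\sum_{l\le N}\Lambda_l\le\Lambda
\end{equation}
has probability at least $0.99$. In this case we take $Q_0>4R_0\sqrt\Lambda+2$. There is no circularity, since Proposition~\ref{prop:memory} does not involve $f$.

Fix $k\ge1$. We define random subspaces of $L^2(P_k)$ that do not depend on the signs. Let $\mathcal V_0$ be the span of $1,\varphi_1,\dots,\varphi_{N_k}$. If $\nu>2$, consider also the operators
\[
\mathsf T_N\zeta=\frac1N\sum_{l\le N}\langle\varphi_l,\zeta\rangle\,\bigl(\varphi_l-\varphi_l(0)\bigr),\qquad\mathsf T_\infty=\E\mathsf T_1.
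\]
On $[-1,1]^d$ we have $|\varphi_l-\varphi_l(0)|\le\sqrt d\|A_l\|$ and $|\varphi_l|\le\sqrt{d+4}\|A_l\|+|b_l|$. The $l$th rank-one summand therefore has nuclear norm at most $\Lambda_l$. Put $\bar N=\lfloor e^{Q_k/32}\rfloor$. For $1\le N\le\bar N$ and for $N=\infty$, let $\mathcal V_N$ be the span of the constants and the $N_k$ leading left singular vectors of $\mathsf T_N$, with ties resolved measurably. For $N>\bar N$ put $\mathcal V_N=\mathcal V_\infty$. In all, there are at most $\bar N+2$ subspaces, each of dimension at most $Q_k/100$.

We say that the signs \emph{avoid} a subspace if each of its elements $g$ satisfies $s(y)g(y)\le0$ at $Q_k/4$ or more points of $\mathcal Y_k$.

\begin{lemma}\label{lem:signs}
There are signs on $\mathcal Y_k$ such that
\begin{itemize}
\item[(i)] $\sup_{\xi\in\R^d}\bigl|\sum_{y\in\mathcal Y_k}s(y)e^{-i\xi\cdot y}\bigr|\le C\sqrt{kQ_k}$;
\item[(ii)] with probability at least $0.99$, the signs avoid all the subspaces defined above.
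\end{itemize}
\end{lemma}

\begin{proof}
Draw the signs independently and uniformly. Up to a factor of modulus one, the sum in (i) is a trigonometric polynomial in $h_k\xi$ with frequencies in $\{0,\dots,2^k-1\}^d$. This polynomial is periodic and $d2^kQ_k$-Lipschitz, so its supremum is within $1$ of its maximum over a grid of $e^{Ck}$ points. Hoeffding's inequality and a union bound give (i) with probability at least $1/2$.

The positivity sets of a subspace have VC dimension at most its dimension. By Sauer's lemma, each of our subspaces produces at most $(100e)^{Q_k/100}\le e^{Q_k/16}$ patterns $2\cdot\mathbf 1_{\{g>0\}}-1$ on $\mathcal Y_k$. If the signs do not avoid the subspace, they agree with one of these patterns at more than $3Q_k/4$ points. For a given pattern this has probability at most $e^{-Q_k/8}$. Hence, over signs and features together, some subspace fails to be avoided with probability at most
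\[
(\bar N+2)e^{-Q_k/16}\le3e^{-Q_k/32}<10^{-3},
\]
since $d>56$. By Markov's inequality at most one tenth of the sign vectors violate (ii), so some sign vector has both properties.
\end{proof}

We use these signs in \eqref{eq:target}.

\subsection{Proof of Proposition~\ref{prop:admissible}}

\begin{proof}
We have $a_k\le h_k/8$ for all $k\ge0$, and the bumps have disjoint supports. Thus $|f|\le1/8$, and $f$ is $\frac12$-Lipschitz for the $\ell^1$ norm. Each $H_j^\star$ is then $\frac12$-Lipschitz in $(y,z)$, so $H^\star$ is $1$-Lipschitz. The values of $M$, $L_X$, $L_A$, $K_\ell$ and $U$ can be read from \eqref{eq:dyn} and \eqref{eq:loss}, and they give $K_T(1)=2[T+T(T+1)]$.

Put $\varkappa=d+\nu+5=m+\nu+3$. Since $\psi$ is a Schwartz function, Lemma~\ref{lem:signs}(i) bounds the Fourier transform of level $k\ge1$ of $f$ by
\[
Ca_kh_k^d(1+h_k\|\xi\|)^{-\varkappa}\sqrt{kQ_k}\le Ca_kh_k^{d-\varkappa}\sqrt{kQ_k}\,(1+\|\xi\|)^{-\varkappa}=C\sqrt k\,h_k(1+\|\xi\|)^{-\varkappa}.
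\]
These bounds are summable in $k$. Level $0$ and $\chi$ are Schwartz functions, so $|G_j(\xi)|\le C(1+\|\xi\|)^{-\varkappa}$ on $\R^m$. In particular $\int\max(1,\|\xi\|^2)|G_j|\,d\xi<\infty$. The feature laws satisfy
\[
\pi_A(\xi)\asymp(1+\|\xi\|)^{-m-\nu},\qquad\pi_b(u)\asymp(1+|u|)^{-3},\qquad|\bar F(s)|\le C(1+|s|)^4.
\]
It follows that $\Cw\le CM^3$ and $I_j^{\rm int}\le CM^6\int(1+\|\xi\|)^{-m-\nu}d\xi\le CM^6$.

Finally, take any representation $G_j$ and set $u=-M\|\xi\|_1$ in the definition of $C_{{\rm w},j}$. Since $|H_j^\star|$ takes the value $a_0$ on $\Xc$,
\[
a_0\le\int|G_j|\,d\xi\le C_{{\rm w},j}\,\E\bigl[\pi_b(-M\|A_1\|_1)\bigr].
\]
The expectation tends to zero as $M\to\infty$, by dominated convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:narrow}}

\begin{proof}
For $N\le N_k$, the function $g=g_1(\cdot,0,2)$ belongs to $\mathcal V_0$. Clipping preserves signs, so $|\clip g(y)-f(y)|\ge a_k$ at each $y\in\mathcal Y_k$ with $s(y)g(y)\le0$. Now apply Lemma~\ref{lem:signs}(ii).
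\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}

\begin{proof}
We work on the intersection of four events, each of probability at least $0.99$. The first two are \eqref{eq:Lambda} and the event in Lemma~\ref{lem:signs}(ii).

The third is that the empirical law $\widehat P$ of $y$ satisfies $\widehat P\le2P_k$. When $Q_k\ge Q_0$, every atom of $P_k$ has mass at least $1/(2Q_k)$. By Chernoff's bound the event fails with probability at most $2Q_ke^{-n/(6Q_k)}\le2Q_k\exp(-Q_k^{1/3}/6)$.

The fourth is $\sup_{N\ge\bar N}\|\mathsf T_N-\mathsf T_\infty\|_{\rm HS}\le1/Q_k$. These norms form a backward submartingale. By Doob's inequality and symmetrization, the event fails with probability at most
\[
Q_k\,\E\|\mathsf T_{\bar N}-\mathsf T_\infty\|_{\rm HS}\le\frac{2Q_k}{\bar N}\,\E\Bigl(\sum_{l\le\bar N}\Lambda_l^2\Bigr)^{1/2}\le2Q_k(\E\Lambda_1^p)^{1/p}\,\bar N^{1/p-1}.
\]
Both failure probabilities are below $0.01$ for large $k$. Write $g=g_1(\cdot,0,2)$ and $w=W_1$.

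(a) Along the line $\R e_1$ the function $g$ is piecewise affine. By \eqref{eq:Lambda}, its slope has total variation at most $\sum_l|w_l|\|A_l\|\le R_0\sqrt\Lambda$. Suppose that $J^1<a_0/(4Q_0)$. Each point of $\mathcal Y_0$ has mass $1/(2Q_0)$, so $s(y)g(y)>a_0/2$ on $\mathcal Y_0$. The $Q_0-1$ difference quotients between neighboring points then alternate in sign and exceed $a_0/h_0=1/8$ in absolute value. The slope thus has total variation at least $(Q_0-2)/4>R_0\sqrt\Lambda$, a contradiction.

(b) The functional $\ell(g)=\int|\clip g-f|\,d\widehat P$ is $2$-Lipschitz on the finite-dimensional space $L^2(P_k)$. The first row affects only the first term of \eqref{eq:loss}. Hence $w$ minimizes
\[
\ell\Bigl(b_1^{\rm out}+\sum_lw_l\varphi_l\Bigr)+\lambda N\|w\|^2
\]
over a centered Euclidean ball of positive radius, or over $\R^N$. At a minimum of a locally Lipschitz function over a closed convex set, zero lies in the sum of the generalized gradient and the normal cone \cite[Section~2.4]{Clarke}. With the chain rule \cite[Theorem~2.3.10]{Clarke}, this gives $\zeta\in L^2(P_k)$ of norm at most $2$ and $\mu\ge0$ such that
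\[
\langle\varphi_l,\zeta\rangle+(2\lambda+\mu)Nw_l=0,\qquad l=1,\dots,N.
\]
Thus $g$ differs from $-\mathsf T_N\zeta/(2\lambda+\mu)$ by a constant. The operators $\mathsf T_N$ and $\mathsf T_\infty$ have nuclear norm at most $\Lambda$, so their $(N_k+1)$st singular values are at most $\Lambda/N_k$. Using the fourth event when $N>\bar N$, we obtain
\[
\operatorname{dist}_{L^2(P_k)}(g,\mathcal V_N)\le\frac1\lambda\Bigl(\frac\Lambda{N_k}+\frac1{Q_k}\Bigr)\le\frac{a_k}{16},
\]
provided that $C_1$ is large enough. The signs avoid $\mathcal V_N$, so every $g'\in\mathcal V_N$ has $\int|\clip g'-f|\,dP_k\ge a_k/8$. Clipping is $1$-Lipschitz, and therefore $J^1\ge a_k/8-a_k/16$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:memory}}

\begin{proof}
At the dates $3\le t\le T$ we have $Y_t=0$. A feature then takes the form $\sigma(A^zz+A^tt+b)$, and the triple $(A^z,A^t,b)$ has density proportional to
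\begin{equation}\label{eq:density}
\bigl(\nu+(A^z)^2+(A^t)^2\bigr)^{-(\nu+2)/2}(2+b^2)^{-3/2}.
\end{equation}
In this proof $c$ and $C$ depend only on $\nu$. We use three regions of the $(z,t)$-plane, for writing, reading and amplifying:
\[
\mathcal R_{\rm w}=[3,4]\times\{3\},\qquad\mathcal R_{\rm r}=[2\tau,2\tau+1]\times\{\tau\},\qquad\mathcal R_{\rm a}=[-1,1]\times[4,\infty).
\]
For each region we select features that vanish on the other two. The \emph{cost} of a combination $\sum_{l\le N}w_l\phi_l$ is $N\|w\|^2$. Costs add over disjoint sets of features.

\emph{Step 1: counting features.} Consider a set of parameters with probability at least $p$, and let $B_N$ be the number of the first $N$ features that fall in it. Call the set \emph{populated} if $B_N\ge pN/2$ for all $N\ge N_\circ$. The process $2^{-B_N}e^{pN/2}$ is a positive supermartingale started at $1$, and it exceeds $e^{pN/8}$ whenever $B_N<pN/2$. The maximal inequality gives
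\begin{equation}\label{eq:populated}
\Prob(\text{the set is not populated})\le e^{-pN_\circ/8}.
\end{equation}

\emph{Step 2: the amplifier.} If $\nu\ge2$, put $\kappa=1$ and $\Gamma=2$. If $\nu<2$, put $\kappa=n^{1/8}$ and $\Gamma=\kappa^{(2-\nu)/4}$. In both cases $\Gamma^S\ge n^3$ by \eqref{eq:horizon}, and $\kappa^\nu\le n^{1/4}$.

Let $O=[-1.1,-0.9]\times[0.4,0.6]\times[0,0.5]$, and suppose that $(A^z/\kappa,A^t/\kappa,b)\in O$. On $\mathcal R_{\rm a}$ the argument of $\sigma$ is at least $\kappa(1.6-1.1)>0$. On $\mathcal R_{\rm w}\cup\mathcal R_{\rm r}$ we have $z\ge t\ge3$, and the argument is at most $-0.9\kappa+0.5<0$. Such a feature is therefore affine on $\mathcal R_{\rm a}$ and zero on the other two regions.

Fix three disjoint balls $O_1,O_2,O_3\subset O$ with linearly independent centers. Take them so small that the matrices with one column in each ball have uniformly bounded inverses. By \eqref{eq:density}, each set $\{(A^z/\kappa,A^t/\kappa,b)\in O_j\}$ has probability at least $p=c\kappa^{-\nu}$. Since $pN_\circ\ge cn^{1/12}$, all three sets are populated with probability $1-o(1)$.

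By convexity, the average of the features in the $j$th set equals $o_j\cdot(\kappa z,\kappa t,1)$ on $\mathcal R_{\rm a}$, for some $o_j\in O_j$. The solution of $\sum_j\theta_jo_j=(\Gamma/\kappa,0,0)$ satisfies $|\theta_j|\le C\Gamma/\kappa$. Combining the three averages with these coefficients gives a function $g_{\rm a}$ with
\[
g_{\rm a}=\Gamma z\ \text{ on }\mathcal R_{\rm a},\qquad g_{\rm a}=0\ \text{ on }\mathcal R_{\rm w}\cup\mathcal R_{\rm r},\qquad\operatorname{cost}(g_{\rm a})\le\frac2p\sum_j\theta_j^2\le C\Gamma^2\kappa^{\nu-2}.
\]
For $\nu\ge2$ this cost is bounded by a constant, and we choose $R_0$ so that it is at most $R_0^2/2$. For $\nu<2$ it is at most $C\kappa^{-(2-\nu)/2}$, which is below $R_0^2/2$ for large $n$.

\emph{Step 3: writing and reading features.} A \emph{writing feature with knot} $z_0\in[3,4]$ is one with
\[
A^z\in[1,2],\qquad A^t\in[-9,-8],\qquad b=-A^zz_0-3A^t.
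\]
Its argument is $A^z(z-z_0)+A^t(t-3)$, so it equals $A^z(z-z_0)_+$ on $\mathcal R_{\rm w}$. The argument is negative on $\mathcal R_{\rm a}$. On $\mathcal R_{\rm r}$ it is at most $2(2\tau-2)-8(\tau-3)\le0$, because $\tau\ge5$.

A \emph{reading feature with knot} $z_0\in[2\tau,2\tau+1]$ is one with
\[
A^z\in[1,2],\qquad b\in[-1,0],\qquad A^t=-(A^zz_0+b)/\tau.
\]
It equals $A^z(z-z_0)_+$ on $\mathcal R_{\rm r}$. Here $-4.4\le A^t\le-1.8A^z$, so the argument is at most $A^z(z-1.8t)$, which is negative on $\mathcal R_{\rm w}\cup\mathcal R_{\rm a}$.

The amplifying, writing and reading features form disjoint families. The last two lie in a fixed bounded set of parameters, on which \eqref{eq:density} is bounded below. We have $|\partial b/\partial z_0|\ge1$ for writing features and $|\partial A^t/\partial z_0|\ge1/\tau$ for reading features. The features with knot in a given subinterval of length $h$ thus have probability at least $ch$ in the first case and $ch/\tau$ in the second.

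\emph{Step 4: hat functions.} Divide $\mathcal I$ into $K$ equal writing cells, and divide $[2\tau,2\tau+1]$ into $K'=q2^q$ equal reading cells. Split each cell into fifths. Call a cell of length $h$ \emph{good} if the three sets of features of the relevant type with knot in its first, third and last fifth are populated. Here $p=ch$ for a writing cell and $p=ch/\tau$ for a reading cell.

By \eqref{eq:populated}, a writing cell is bad with probability at most $3\exp(-c|\mathcal I|/c_{\mathcal I})$. Choose $c_{\mathcal I}$ so that this is at most $1/40000$. By Markov's inequality, the set $\mathcal G$ of good writing cells then omits at most $K/400$ indices with probability at least $0.99$. Some reading cell is bad with probability at most $3K'\exp(-cN_\circ/(\tau K'))$. This is $o(1)$, since $K'\le\sqrt{N_\circ}\log_2N_\circ$, $\tau=O(\log n)$ and $N_\circ\ge n^{1/3}$. Together with Step 2, we have an event of probability at least $0.98$ that does not depend on $N$ or $x$.

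In a good cell, take three features with knots $z_1<z_2<z_3$ in the three specified fifths. On their region they span the hat function
\[
\frac{(z-z_1)_+-(z-z_2)_+}{z_2-z_1}-\frac{(z-z_2)_+-(z-z_3)_+}{z_3-z_2}.
\]
It vanishes outside the cell and is at least $3/4$ at the midpoint of the cell. After it is normalized to equal $1$ there, its three output weights are at most $C/h$ in absolute value. Average $\lceil pN/2\rceil$ such functions built from disjoint triples. The average equals $1$ at the midpoint, vanishes outside the cell on all three regions, and has cost at most $C/(ph^2)$.

\emph{Step 5: the policy.} Encode row $i$ of $x$ as the integer $k_i=\sum_{j=1}^qx_{ij}2^{j-1}<2^q$. The midpoints of the reading cells are exactly the points $v_j+k/K'$ with $1\le j\le q$ and $0\le k<2^q$. By Step 4 there are combinations $g_{\rm w}$ of writing features and $g_{\rm r}$ of reading features with
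\[
g_{\rm w}(u_i,3)=\Gamma^{-S}k_i/K',\qquad g_{\rm r}(v_j+k/K',\tau)=\Gamma^{-S}\cdot(\text{coefficient of $2^{j-1}$ in the binary expansion of }k),
\]
and with $g_{\rm w}(u,3)=0$ for $u\notin\mathcal I$. No hat is needed for $i\notin\mathcal G$, because $k_i=0$ there. Since $K,K'\le n$, their total cost is at most
\[
C\Gamma^{-2S}\bigl(|\mathcal I|^{-3}K^4+\tau K'^4\bigr)\le C(|\mathcal I|^{-3}+\tau)n^{-2}\le R_0^2/2
\]
for large $n$. Hence $g_2=g_{\rm a}+g_{\rm w}+g_{\rm r}$ has cost at most $R_0^2$.

Suppose that $(u,v)=(u_i,v_j)$. Then $\alpha_{3,2}=\Gamma^{-S}k_i/K'$. At each of the $S$ dates $4,\dots,\tau-1$ the input lies in $\mathcal R_{\rm a}$ and the action is multiplied by $\Gamma$. Thus $Z_\tau=v_j+k_i/K'$ and $\alpha_{\tau,2}=\Gamma^{-S}x_{ij}$. After the $S$ remaining dates, $\alpha_{T,2}=x_{ij}$. All these actions lie in $[0,1]$, so clipping has no effect. If $u\notin\mathcal I$, the same computation with $0$ in place of $k_i$ gives $\alpha_{T,2}=0$.
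\end{proof}

\subsection{Proof of Proposition~\ref{prop:overfit}}

\begin{proof}
Call a value $e$ of $(u,v)$ a scenario, and let $\Sigma_e$ be the sum of the signs $\varsigma$ over the sample paths with scenario $e$. Let $\mathcal S$ be the set of the $D$ scenarios $(u_i,v_j)$, and let $n'$ be the number of paths with scenario in $\mathcal S$. With probability $1-o(1)$ we have $n'\ge\varpi n/2\ge D$. Put $B=\sqrt{n'D}$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:coins}
\sum_{e\in\mathcal S}(\Sigma_e)_+\ge\frac B5,\qquad\sum_{e\in\mathcal S}\Sigma_e^2\le4n',\qquad\sum_{e\notin\mathcal S}|\Sigma_e|\le\frac B{80}.
\end{equation}

Condition on $n'\ge D$. For $e\in\mathcal S$, the variable $\Sigma_e$ is symmetric, with second moment $n'/D$ and fourth moment at most $n'/D+3(n'/D)^2\le4(n'/D)^2$. H\"older's inequality gives $\E(\Sigma_e)_+\ge\frac14\sqrt{n'/D}$, so the first sum has mean at least $B/4$. Changing one of the $n'$ paths changes this sum by at most $2$, so its variance is at most $2n'$ by the Efron--Stein inequality. The second sum has mean $n'$ and variance $2n'(n'-1)/D$. By Chebyshev's inequality, the first two bounds fail with probability $O(1/D)$. The third sum has at most $q|\operatorname{supp}\rho|$ terms, so its mean is at most $(nq|\operatorname{supp}\rho|)^{1/2}$. This is $o(B)$ because $K\to\infty$, and \eqref{eq:coins} follows.

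We work on \eqref{eq:coins} and the event of Proposition~\ref{prop:memory}. Define the \emph{betting loss} of a policy as the sum, over the $n$ paths, of the bracket in \eqref{eq:loss}. Take the readout of Proposition~\ref{prop:memory} with $x_{ij}=1$ exactly when $i\in\mathcal G$ and $\Sigma_{(u_i,v_j)}>0$. At most $D/400$ scenarios of $\mathcal S$ have $i\notin\mathcal G$. By the Cauchy--Schwarz inequality they contribute at most $\sqrt{D/400}\cdot2\sqrt{n'}=B/10$ to the first sum in \eqref{eq:coins}. Since $n'\varepsilon\le B$, the betting loss of this readout is at most
\[
\frac{n'\varepsilon}{20}-\Bigl(\frac B5-\frac B{10}\Bigr)\le-\frac B{20}.
\]
Its penalty, multiplied by $n$, is at most $n\lambda R_0^2\le\varpi\sqrt{nD}/200\le B/80$.

Now let $\widehat H$ be a minimizer as in the statement, and let $\hat x_e\in[-1,1]$ be its final bet in scenario $e$. Replacing its second readout by the one above preserves the constraints in \eqref{eq:erm} and does not change the tracking loss. By optimality, the betting loss of $\widehat H$ is at most $-B/20+B/80$. Since $\gamma\ge0$, it is also at least $-\sum_{e\in\mathcal S}\Sigma_e\hat x_e-B/80$. Therefore
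\[
\frac B{40}\le\sum_{e\in\mathcal S}\Sigma_e\hat x_e\le2\sqrt{n'}\Bigl(\sum_{e\in\mathcal S}|\hat x_e|\Bigr)^{1/2}.
\]
This gives $D^{-1}\sum_{e\in\mathcal S}|\hat x_e|\ge1/6400$, and so $J^2(\widehat H)\ge\varpi\,(\varepsilon/20)/6400$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}

In this proof and the next two we take $R_0=\Cw$ if $\nu<2$. This is a positive constant, because the horizon is fixed. If $\nu\ge2$, then $\Cw\ge R_0$ for large $n$ by Proposition~\ref{prop:admissible}. In both cases Proposition~\ref{prop:overfit} applies to $(N,\Cw,0)$-minimizers.

\begin{proof}
Let $k\ge1$ be minimal with $N_k\ge N$, so that $Q_k\le CN$, and let $y\sim P_k$. By Proposition~\ref{prop:narrow}, $J^1\ge a_k/8\ge cN^{-1/2-\delta}$ with probability at least $0.99$.

If $N\le n^{1/3}$ and $n$ is large, then $N^{-1/2-\delta}\ge n^{-1/4}\ge\sqrt{N(1+\log N)/n}$. The claim then holds for any choice of the rest of the instance.

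If $N>n^{1/3}$, apply Proposition~\ref{prop:overfit} with
\[
\mathcal I=[3,4],\qquad\varpi=1,\qquad N_\circ=\min\{N,\lfloor n/(2\log n)\rfloor\},\qquad q=\lfloor\tfrac12\log_2N_\circ\rfloor.
\]
Then $D\le N_\circ\log N_\circ\le n/2$ and $D\ge c\min\{n,N(1+\log N)\}$. With probability at least $0.97$, every minimizer has $J^2\ge c\sqrt{D/n}$. Adding the bounds for $J^1$ and $J^2$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tuning}}

\begin{proof}
Let $k$ be minimal with $Q_k\ge n^{1/(2-2\vartheta)}$. Since $\vartheta<1/4$, for large $n$ we have
\[
\sqrt n\le Q_k\le n^{3/4},\qquad a_k\ge cn^{-(1+2\vartheta)/(4-4\vartheta)}\ge cn^{-1/4-\vartheta},\qquad\frac1{Q_ka_k}=Q_k^{\vartheta-1/2}\le\sqrt{\frac{Q_k}n}.
\]
Let $y\sim P_k$. Take the rest of the instance from Proposition~\ref{prop:overfit}, with $\mathcal I=[3,4]$, $\varpi=1$, $N_\circ=N_k$ and $q=\lfloor\frac12\log_2N_\circ\rfloor$. Then $D\le n/2$ and $\varepsilon\ge c\sqrt{Q_k\log n/n}$. We work on the events of Propositions~\ref{prop:narrow} and~\ref{prop:overfit} and, if $\nu>2$, of Proposition~\ref{prop:ridge}. Their intersection has probability at least $0.9$.

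Put $\lambda_0=\varepsilon/(200R_0^2)$, and consider an $(N,R,\lambda)$-minimizer. If $N\le N_k$, then $J^1\ge a_k/8$. If $N>N_k$, $R\ge R_0$ and $\lambda\le\lambda_0$, then $J^2\ge c\varepsilon\ge cn^{-1/4}$. These two cases cover all $(N,\Cw,0)$-minimizers.

Let $\nu>2$. If $R<R_0$, then $J^1\ge a_0/(4Q_0)$ by Proposition~\ref{prop:ridge}(a). In the remaining case $R\ge R_0$ and $\lambda>\lambda_0$. The factor $\sqrt{\log n}$ in $\varepsilon$ ensures that $\lambda_0\ge C_1/(Q_ka_k)$ for large $n$, so $J^1\ge a_k/16$ by Proposition~\ref{prop:ridge}(b).

In every case the gap is at least $cn^{-1/4-\vartheta}$. Since $\vartheta<\delta$, this gives \eqref{eq:quarter} for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

\begin{proof}
We take $q=1$, so that $v=2\tau+\frac14$ is deterministic, and we use the disjoint intervals $\mathcal I_j=3+[2\cdot4^{-j},3\cdot4^{-j}]$, $j\ge1$. We choose sample sizes $n_j$, weights $\varpi_j$ and laws $\rho_j$ for $u$ by induction, starting from $\varpi_1=1$.

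At stage $j$, for a candidate $n$, let $k$ be minimal with $Q_k\ge\sqrt n$, and put $N_\circ=N_k$. Consider Proposition~\ref{prop:overfit} with $\mathcal I=\mathcal I_j$, $\varpi=\varpi_j$ and, if $j>1$, $\rho=\rho_{j-1}$. As $n\to\infty$ with $j$ fixed, $\varepsilon\asymp n^{-1/4}$ and $a_k\asymp n^{-1/4-\vartheta/2}$. We can therefore take $n=n_j$ larger than the earlier sample sizes and so large that the proposition applies and
\[
\gamma_j:=\frac{\varepsilon}{20}\le4^{-j},\qquad\min\Bigl\{\frac{\varpi_j\varepsilon}{256000},\ \frac{2^{-j}a_k}4\Bigr\}\ge n_j^{-1/4-\delta}.
\]
Let $k_j$ be this value of $k$, let $\rho_j$ be the resulting law of $u$, and put $\varpi_{j+1}=\varpi_j/(400n_j)$. The threshold on $n$ in Proposition~\ref{prop:overfit} depends neither on the law of $y$ nor on the values of $\gamma$ outside $\mathcal I_j$, so these may be specified afterwards.

Let $y\sim\sum_j2^{-j}\mathrm{Unif}(\mathcal Y_{k_j})$, and let $u\sim\rho_\infty$, the limit of $\rho_j$ in total variation. Let $\gamma$ equal $\gamma_j$ on $\mathcal I_j$, be affine between consecutive intervals, vanish on $(-\infty,3]$ and be constant to the right of $\mathcal I_1$. The distance between $\mathcal I_j$ and $\mathcal I_{j+1}$ exceeds $4^{-j}$, so $\gamma$ is $1$-Lipschitz.

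Take $n=n_j$. By Proposition~\ref{prop:narrow}, with probability at least $0.99$ all widths $N\le N_{k_j}$ have $J^1\ge2^{-j}a_{k_j}/4$. For the other widths, note that
\[
\rho_\infty\ge\prod_{i>j}(1-\varpi_i)\,\rho_j\ge\Bigl(1-\frac1{200n_j}\Bigr)\rho_j.
\]
Hence a sample of size $n_j$ under $\rho_\infty$ can be coupled to agree with a sample under $\rho_j$ with probability at least $0.99$. Also, for every policy, $J^2$ under $\rho_\infty$ is at least half its value under $\rho_j$. By Proposition~\ref{prop:overfit}, with probability at least $0.96$ all minimizers of width $N\ge N_{k_j}$ have $J^2\ge\varpi_j\varepsilon/256000$. Together the two bounds give \eqref{eq:quarter}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

\begin{proof}
In this proof $C$ is universal. Put $\varrho=M\sqrt m\ge1$ and $\mathsf D=\bar a+V\varrho$.

\emph{Approximation.} We shrink the readout $g^N$ of \eqref{eq:gonon} until it is feasible. Since $b_1$ has a density, \eqref{eq:rep} can be differentiated under the expectation in the interior of the cube:
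\[
\partial_iH_j^\star(x)=\E\bigl[\mathsf w_j(A_1,b_1)A_{1,i}\mathbf 1_{\{A_1^\top x+b_1>0\}}\bigr].
\]
For almost every $x$, the derivative $\partial_ig_j^N(x)$ is the corresponding empirical mean. The integrands are one fixed function, of $L^2$ norm at most $V$, multiplied by indicators of half-spaces, which have VC dimension $O(m)$. The uniform entropy bound for VC classes and the associated maximal inequality \cite[Theorems~2.6.4 and~2.14.1]{VW} give
\[
\E\Delta_{ij}\le CV\sqrt{m/N},\qquad\Delta_{ij}:=\|\partial_ig_j^N-\partial_iH_j^\star\|_{L^\infty([-M,M]^m)}.
\]
On the cube, $g^N$ is $(L_\star+\sum_{i,j}\Delta_{ij})$-Lipschitz in the state. Moreover, $V_j:=N^{-1}\sum_l|\mathsf w_j(A_l,b_l)|\|A_l\|$ has mean at most $V$ and variance at most $V^2/N$. Set
\[
\Delta=\frac1{L_\star}\sum_{i,j}\Delta_{ij}+\frac1V\sum_j(V_j-V)_+,\qquad\text{so that}\qquad\E\Delta\le\frac{Crm^{3/2}(1+V/L_\star)}{\sqrt N}.
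\]
The readout $g^N/(1+\Delta)$ satisfies \eqref{eq:gainclass} and the bounds that define $\mathcal H_N$. Its clipped version $\widetilde H$ therefore lies in $\mathcal H_N^{\rm gain}$, and on $\Xc$ we have $\|\widetilde H-H^\star\|_1\le\|g^N-H^\star\|_1+r\bar a\Delta$. By \eqref{eq:stab} and \eqref{eq:gonon},
\begin{equation}\label{eq:gainapprox}
\E\bigl[J(\widetilde H)-J(H^\star)\bigr]\le\frac{Crm^{3/2}\,\mathsf K\,(1+V/L_\star)}{\sqrt N}.
\end{equation}

\emph{Estimation.} Fix the features. By homogeneity of $\sigma$ and \eqref{eq:gainclass}, the function $(g_j-g_j(0))/V$ is, on the cube, a convex combination of zero and of functions
\[
\pm\bigl(\sigma(a^\top x+b)-\sigma(b)\bigr),\qquad\|a\|=1,\quad|b|\le\varrho.
\]
Larger values of $|b|$ give no new functions on the cube. Draw $k$ independent terms from this convex combination. By symmetrization and the contraction principle, their average has expected uniform error at most $4\varrho/\sqrt k$. Rounding each $a$ at scale $k^{-1/2}$ and each $b$ at scale $\varrho k^{-1/2}$ adds an error $C\varrho/\sqrt k$ and leaves at most $(C\sqrt k)^{(m+1)k}$ possible averages.

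Since $|g_j-g_j(0)|\le V\varrho$, truncating $g_j(0)$ to $[-\mathsf D,\mathsf D]$ does not change the clipped function. We discretize this constant as well, and choose $k\asymp(r\mathsf D/s)^2$. For the distance $\sup_{\Xc}\|H-H'\|_1$, the covering numbers then satisfy
\[
\log\mathcal N(\mathcal H_N^{\rm gain},s)\le Crm\,(r\mathsf D/s)^2\log(2+r\mathsf D/s)
\]
for $s\le2r\mathsf D$. For larger $s$ one ball suffices. At the price of doubling the radius, the centers can be taken in the class.

Every policy in the class is $L_\star$-Lipschitz in the state, so \eqref{eq:stab} applies to any two of them. Covering $\mathcal B$ too, we find that the pathwise losses indexed by $(H,\beta)$ have sup-norm entropy at most $Crm(\mathsf K/s)^2\log(2+\mathsf K/s)$ at each scale $s\le2\mathsf K$. They are bounded by $U\le\mathsf K$. Symmetrization and Dudley's entropy integral, truncated at $s=\mathsf K/\sqrt n$ \cite[Theorem~5.22]{Wainwright}, yield
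\begin{equation}\label{eq:gainstat}
\E\sup_{H\in\mathcal H_N^{\rm gain}}|\widehat J_n(H)-J(H)|\le C\sqrt{rm}\,\mathsf K\,\frac{(1+\log n)^{3/2}}{\sqrt n}.
\end{equation}
Here we also used that two infima over $\beta$ differ by at most the supremum of the differences.

Finally, $\widehat J_n(\widehat H)\le\widehat J_n(\widetilde H)$, so $J(\widehat H)-J(\widetilde H)$ is at most twice the supremum in \eqref{eq:gainstat}. Adding \eqref{eq:gainapprox} completes the proof.
\end{proof}

\end{document}
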